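# WaitOrLoad: Near-Optimal Offloading When Tokens Choose Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloaded inference amortizes each weight load by moving a batch through the layers in lock-step. Sheng et al. (2023) proved that this is essentially optimal for dense models: their diagonal schedule is asymptotically I/O-optimal, and their zig-zag schedule is within 2×. We ask what becomes of this theorem when each token chooses its weights, as in a mixture-of-experts model. We assume that tokens draw their routes independently from an arbitrary distribution, with any correlation among layers. For every distribution and memory size, one convex program determines the optimal weight I/O up to an absolute constant. A schedule that we call WaitOrLoad attains this value by leaving some tokens behind. It remains within a constant factor of schedules that predict each token's route perfectly. The 2× theorem fails in general: when all routes have the same total size, the worst-case loss of a lock-step batch of size $b$ is $\Theta(\sqrt b)$. The theorem survives with its original constant under a Hall-type condition, which permits more skew as the model gets deeper.

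## 1 Introduction

When the weights of a language model do not fit on the GPU, they must be streamed in repeatedly. The number of sequences that can share a load is limited by the memory available for their key-value (KV) caches. FlexGen (Sheng et al., 2023) models this as the traversal of a grid. Rows are sequences, columns are (token, layer) pairs, and the color of a square names the weights that it needs. Each column has a single color, so rows lose nothing by crossing the layers together.

In this paper, we consider grids whose *colors depend on the data*. In a mixture-of-experts (MoE) model, a router chooses the weights of each square. A lock-step batch must load an expert even if only one token wants it. The batch could instead move on and let that token wait for company. A waiting token, however, holds KV memory and stalls its row. **When should a batch leave a row behind, and how much I/O can this save?**

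The first challenge is that *a token needs a set of experts*. Its waits in different layers can overlap, so the layers cannot be optimized separately. Indeed, two models in which every expert has the same popularity can have optimal costs that differ by a factor proportional to the depth.

The second challenge is that *the batch is finite*. For a rare expert, company may take too long to arrive, and a private load is cheaper. Whether it is cheaper depends on the rest of the route, which has not yet been computed.

**(Contribution 1)** We give a convex cost model $V$ and prove that every schedule pays at least half of its value. The bound covers adaptive and randomized schedules, growing KV caches, and advance knowledge of each token's route. The constant $1/2$ is best possible.

**(Contribution 2)** We present WaitOrLoad, which combines a periodic timetable with a one-line rule for private loads. It pays at most $8.2V$ at its batch size. Route prediction can therefore reduce the I/O volume by only a constant factor. The same is true of dynamic expert caching, compared with static placement in a slightly larger cache.

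**(Contribution 3)** We delimit the range of the FlexGen theorem.

- With routes of equal total size, the zig-zag schedule loses a factor of $\Theta(\sqrt b)$ in the worst case.
- For the diagonal schedule to be asymptotically optimal, every set of weights must be touched with probability at least its share of the model size.
- This condition is sufficient if it holds within each of two independent halves of the network.

## 2 Related Work

On the **system** side, MoE-Lightning (Cao et al., 2025) and Ferry (2026) offload experts for batched inference. Other systems cache experts or predict routes (Eliseev & Mazur, 2023; Lin et al., 2026). AMoE (Wang et al., 2025) already abandons lock-step execution in distributed serving. It queues tokens at each expert and selects queues by a heuristic score. Letting tokens accumulate at cold experts is thus an existing idea, and our aim is to determine the most that any such policy can save.

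On the **algorithm** side, the closest work is the ball recycling game of Bender et al. (2019). It is essentially our problem when every route is a single block of unit size. They give a constant-factor optimal strategy for every distribution $p$, and a bound governed by $(\sum_e\sqrt{p_e})^2$. We extend both conclusions to weighted sets of blocks that are revealed gradually, using a different strategy.

Requests for sets also appear in data broadcast, where Dey and Schabanel (2006) give a 4-approximation for the mean service time of a fixed broadcast cycle. Our large-memory program is an analogue of the relaxations in that literature, which go back to the square-root rule of Ammar and Wong (1985). A broadcast cycle does not react to individual clients, and waiting clients do not block new ones. Our main theorem handles both effects at every population size.

In neighboring problems, reordering buffers serve adversarial requests with one color each (Räcke et al., 2002). Feng et al. (2026) analyze staggered schedules for growing KV caches, and Zhang (2026) characterizes when a token's weight transfers can be hidden behind computation. We borrow power-of-two rounding (Roundy, 1985; Teo & Bertsimas, 2001) and the rent-or-buy principle (Karlin et al., 1988).

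## 3 Background: Routed Inference

**Routes.** The weights form a set $\mathcal B$ of $m$ *blocks*. Block $e$ belongs to one of $l$ layers and has size $w_e>0$. Write $w(S)=\sum_{e\in S}w_e$ and $W=w(\mathcal B)$. The *route* of a token is the nonempty set $R\subseteq\mathcal B$ of blocks that it uses. Dense weights, such as attention projections, are blocks that lie on every route. Routes have distribution $\mu$, and we assume $p_e=\Pr[e\in R]>0$ for all $e$.

**Memory Analysis.** Each row has a prompt of length $s$ and decodes $n$ tokens. An unfinished row that has started $i\ge1$ tokens holds $s+i$ units of KV memory. The capacity is $M\ge s+n$. Set
$$
b=\Big\lfloor\frac{M}{s+n}\Big\rfloor,\qquad \bar u=s+\frac{n+1}2,\qquad b^*=\frac M{\bar u}.
$$
Here $b$ is the batch size with preallocated buffers, and $b^*$ is the batch size with ideally staggered rows. We always have $b\le b^*<4b$, and $b^*/b$ tends to a limit below 2 as $M\to\infty$.

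**Lock-step I/O.** A lock-step batch of $g$ rows loads, in each pass, the blocks that some row needs. Its cost per token is
$$
L(g)=\frac1g\sum_e w_e\big(1-(1-p_e)^g\big),
$$
which is nonincreasing in $g$. The zig-zag schedule has $g=b$. The diagonal schedule, defined when $b^*\ge n$, keeps $n$ equal cohorts at different token positions and has $g=n\lfloor b^*/n\rfloor$.

## 4 Offloading Strategy

### 4.1 Problem Formulation

A schedule knows $\mu$. It starts tokens and loads blocks, adaptively and possibly at random, under the following rules.

- A row can start a token only after its previous token has finished.
- The new token's route is drawn from $\mu$, independently of the past.
- A token is *ready* for a layer once all blocks of its route in earlier layers have been applied. Only then does the schedule see its blocks in that layer.
- A load of $e$ costs $w_e$ and applies $e$ to any of the tokens that are ready for it. The block is then dropped. Section 4.4 adds a cache.
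- The KV memory in use never exceeds $M$.

The *cost* is the expected weight I/O per decoded token, taken as a limit superior as the number of rows grows. As in the FlexGen theorem, we omit KV and activation traffic. Prefill is charged separately.

Let $\mathrm{OPT}$ be the infimum of the cost. An *informed* schedule sees the whole route of a token as soon as the token starts. Let $\mathrm{OPT}_{\rm inf}\le\mathrm{OPT}$ be the infimum over informed schedules.

### 4.2 Search Space

**Timetable.** A timetable gives each block a period $\tau_e>0$, such that each period is an integer multiple of all smaller ones. A virtual clock advances in steps of the smallest period. At clock value $x$, a *sweep* visits the layers in order and loads each block whose period divides $x$. The cost per unit of clock is
$$F=\sum_e w_e/\tau_e.$$

**Private loads.** We use $b$ preallocated slots and set $\lambda=F/b$, the price of occupying one slot for one unit of clock. A token may *buy* a block, which loads it immediately for that token alone without advancing the clock.

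> **Algorithm 1: WaitOrLoad.** Each token records the total size $\sigma$ of its purchases, initially 0. It considers its blocks as they are revealed, in a fixed order within each layer.
>
> - If $\sigma+w_e<\lambda\tau_e$, it buys $e$.
> - Otherwise, it waits for a sweep to apply $e$.
>
> When a token finishes, its slot starts the next token, after the current sweep if one is running.

**Prefill.** Rows may now finish at different times. To keep prefill batched, one can admit rows only when at least half of the slots are empty, using one pass over all weights. At least $b/2$ slots then stay busy. This at most doubles the timetable term in Lemma A.2 and adds at most $2W/(bn)$ per token.

### 4.3 Cost Model and Policy Search

**Cost Model.** Give each block a target period $T_e>0$ and each route a *patience* $\delta(R)\ge0$. For $\beta>0$, define
$$
\begin{aligned}
V(\beta)=\min_{T,\delta}\quad&\sum_e \frac{w_e}{T_e}\\
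\text{s.t.}\quad&\mathbb E\,\delta(R)\le\beta,\\
&\mathbb E\big[(T_e-\delta(R))_+\,\mathbf 1_{e\in R}\big]\le1\quad\text{for every }e.
\end{aligned}\tag{1}
$$
The first constraint expresses the memory limit. The second says, roughly, that a block meets only about one impatient token per period.

Constant patience $\delta\equiv b$ permits $T_e=b+1/p_e$, which gives $L(b)$ up to a factor of 2. Lock-step execution thus corresponds to giving every route the same patience.

**Theorem 4.1.** *For every $\mu,s,n,M$, there is a timetable for which*
$$
\tfrac12V(b^*)\ \le\ \mathrm{OPT}_{\rm inf}\ \le\ \mathrm{OPT}\ \le\ \mathrm{cost}(\text{WaitOrLoad})\ \le\ 8.2\,V(b).
$$
*In particular, WaitOrLoad is within a factor $16.4\,b^*/b$ of every informed schedule.*

The factor $b^*/b$ is the price of preallocation, which the zig-zag schedule already pays on dense models. Nothing in the guarantee depends on the depth, the number of experts, or their sizes. All proofs are in Appendix A.

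**Policy Search.** Suppose $\mu$ is given as a list of routes with probabilities. Then (1) is a convex program of polynomial size, whose constraints become linear after adding slack variables. We solve it to within a factor $1.004$ and round the $T_e$ to a common scale times powers of two. Only the $m$ periods are needed at run time.

**Large memory.** A *selection* is a randomized rule that picks one block from each route. Let $\mathcal X$ be the set of distributions on $\mathcal B$ that selections produce, and define the *effective model size*
$$
\Lambda=\max_{x\in\mathcal X}\Big(\sum_e\sqrt{w_ex_e}\Big)^2\le W .
$$

**Theorem 4.2.** *For every $M$, we have $\mathrm{OPT}_{\rm inf}\ge\Lambda/(2(b^*+m))$, and some timetable without purchases costs at most $1.05\Lambda/b$. As $M\to\infty$ with everything else fixed,*
$$
\tfrac12\Lambda\le\liminf b^*\,\mathrm{OPT}\le\limsup b^*\,\mathrm{OPT}\le1.05\,\Lambda .
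$$

The constant $1/2$ cannot be raised in either theorem. Take $n=1$, and let a route be one uniformly random block among $m$ unit blocks. Then $\Lambda=m$ and $V(b^*)=m/(b^*+m)$. Load the blocks round robin, refilling slots after every load. A token needs $(m+1)/2$ loads on average, so the cost is $(m+1)/(2b)$.

### 4.4 Extension to Weight Caching

Now let a schedule retain loaded blocks of total size at most $C$, evict them at will, and apply them for free. Write $V_P$ for program (1) with the blocks of $P$ deleted. If $P$ is pinned permanently, WaitOrLoad costs at most $8.2V_P(b)$.

**Theorem 4.3.** *For $0<\varepsilon<1$, every informed schedule with a dynamic cache of size $C$ costs at least*
$$
\frac{\varepsilon^2}{2}\ \min_{w(P)\le C/(1-\varepsilon)}V_P(b^*).
$$

Static placement in a cache of size $C/(1-\varepsilon)$ is therefore within $O(\varepsilon^{-2})$ of any combination of reordering, route prediction, and cache replacement.

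## 5 Evaluation

Our evaluation is analytical. The baselines are the two FlexGen schedules.

### 5.1 When Lock-step Is Optimal

Call $\mu$ *balanced* if
$$
\Pr[R\cap S\ne\emptyset]\ge w(S)/W\qquad\text{for every }S\subseteq\mathcal B. \tag{2}
$$
The diagonal schedule costs $(1+o(1))W/b^*$ as $M\to\infty$.

**Theorem 5.1.**

1. *If $\mu$ is not balanced, then $\limsup_{M\to\infty} b^*\,\mathrm{OPT}<W$. The diagonal schedule is not asymptotically optimal.*
2. *If $\mu$ is balanced, then $\Lambda=W$. The diagonal schedule is within $2+o(1)$ of optimal.*
3. *Suppose that a cut between two layers splits $\mathcal B$ into halves $\mathcal B_1,\mathcal B_2$ of equal total size. Suppose that $R\cap\mathcal B_1$ and $R\cap\mathcal B_2$ are independent, and that each is balanced as a route on its own half. Then, for every $M$,*
$$\mathrm{OPT}\ge \frac W{b^*+m}.$$
*The diagonal schedule is asymptotically optimal, and the zig-zag schedule is within 2× for all large $M$.*

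In a deep model, balance is much weaker than uniform routing.

**Corollary 5.2.** *Consider an even number $l$ of independently routed layers of the same shape. Each selects $k$ of $K>k$ equal-sized experts and may also contain a dense block. Part 3 applies if every expert has $p_e\ge\eta k/K$, where*
$$
\eta\ge\frac{2\ln(K/k)}{l\,(1-k/K)}.
$$

For $l=58$, $K=256$ and $k=8$, it suffices that each expert receives one eighth of its uniform share.

For $k=1$ and $l\gg\ln K$, the threshold is sharp up to a factor $2+o(1)$. To see this, use no dense blocks, and give all but one expert of each layer probability $\eta/K$. The set of these light experts violates (2) whenever $\eta(1-1/K)<1-K^{-1/l}$.

### 5.2 When Lock-step Fails

**Theorem 5.3.** *If all routes have the same total size, then $L(b)\le16(1+\sqrt b)\,\mathrm{OPT}$. Conversely, for every depth and every $b\ge4$, there is such a model on which every lock-step batch of size $g\le b^*$ has $L(g)\ge0.06\lfloor\sqrt b\rfloor\,\mathrm{OPT}$.*

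The proof also gives two models with the same $w_e$ and $p_e$ whose optimal costs differ by a factor $\Omega(l)$. A histogram of expert popularity does not determine the achievable I/O.

## 6 Conclusion

We determine the weight I/O of routed, offloaded decoding up to an absolute constant, and we identify conditions under which the FlexGen theorem holds and fails. The results assume a known route distribution and independence between tokens. They concern bytes moved rather than latency, and we report no experiments. Dependence between successive tokens and the removal of the extra cache space in Theorem 4.3 remain open.

## A Appendix

### A.1 Notations

For the lower bounds, fix a finite dataset with $N$ tokens and a schedule of finite expected cost. Number the tokens in the order in which they start.

| Symbol | Meaning |
|---|---|
| $R_t$ | route of token $t$ |
| $v_t$ | its *mass* $(s+i)/\bar u$, if it is the $i$-th token of its row |
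| $t\prec t'$ | $t<t'$, and $t$ is in progress when $t'$ starts |
| $r_e$ | expected number of loads of $e$, divided by $N$ |

The cost on this dataset is $\sum_ew_er_e$. The mass $v_t$ is fixed before $R_t$ is drawn. We have $v_t\le2$ and $\sum_tv_t=N$, and the tokens in progress have total mass at most $b^*$. Hence
$$
\sum_{t\prec t'}v_tv_{t'}\le b^*N. \tag{3}
$$

### A.2 Lower Bounds for All Schedules

We extract a feasible point of (1) from the schedule. For $R$ in the support of $\mu$, set
$$
\delta(R)=\frac1{N\mu(R)}\,\mathbb E\sum_{t\prec t'}\mathbf 1_{R_t=R}\,v_tv_{t'} .
$$
By (3), $\mathbb E\,\delta(R)\le b^*$.

**Lemma A.1.** *For an informed schedule without a cache, $T_e=1/(2r_e)$ satisfies*
$$\mathbb E[(T_e-\delta(R))_+\mathbf 1_{e\in R}]\le1.$$

*Proof.* Let $\mathcal A$ be any family of routes containing $e$, with probability $q>0$. Call token $t$ *marked* if $R_t\in\mathcal A$, and let $a_t$ indicate this event.

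Assign each marked token to the first load of $e$ after its start. The token cannot finish without $e$, so this load exists and occurs while the token is in progress. Let $y_j$ be the mass assigned to the $j$-th load of $e$. Then $\mathbb E\sum_jy_j=qN$.

If $t<t'$ are assigned to the same load, then $t\prec t'$. Using $v_t\le2$, we get
$$
\sum_jy_j^2\le2\sum_ta_tv_t+2\sum_{t\prec t'}a_ta_{t'}v_tv_{t'} .
$$
The event $t\prec t'$ and the values $a_t,v_t,v_{t'}$ are all determined before $R_{t'}$ is drawn. In expectation we may therefore replace $a_{t'}$ by $q$:
$$
\mathbb E\sum_jy_j^2\le2qN\big(1+\mathbb E[\delta(R)\mathbf 1_{\mathcal A}]\big). \tag{4}
$$
Cauchy–Schwarz, over both the loads and the randomness, gives
$$(qN)^2\le r_eN\cdot\mathbb E\sum_jy_j^2.$$
Together these yield $qT_e\le1+\mathbb E[\delta(R)\mathbf 1_{\mathcal A}]$.

Now take $\mathcal A=\{R: e\in R,\ \delta(R)<T_e\}$. This gives the claim, which is trivial if that family has probability zero. ∎

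Thus $(T,\delta)$ is feasible for $V(b^*)$, with objective $2\sum_ew_er_e$. This proves the lower bound in Theorem 4.1.

**Proof of Theorem 4.3.** Let
$$
z_e=\frac1N\,\mathbb E\sum_tv_t\,\mathbf 1[e\text{ is not cached when }t\text{ starts}].
$$
The cache limit gives $\sum_ew_e(1-z_e)\le C$. Hence $P=\{e:z_e<\varepsilon\}$ has $w(P)\le C/(1-\varepsilon)$.

For $e\notin P$, repeat the proof of Lemma A.1, but assign only those marked tokens at whose start $e$ is not cached. Each still sees a load of $e$ while in progress. The cache contents are fixed before the route is drawn, so the expected assigned mass is $qz_eN\ge\varepsilon qN$. Inequality (4) still holds because we have only removed tokens.

Therefore $T_e=\varepsilon^2/(2r_e)$ satisfies the constraint for $e$. It follows that $V_P(b^*)\le2\varepsilon^{-2}\sum_ew_er_e$. ∎

### A.3 Analysis of WaitOrLoad

The decisions of a token depend only on its route. Let $\sigma(R)$ be its total purchase. Let $H(R)$ be the largest period for which it waits, or 0 if it never waits. This subsection allows empty routes, so it also applies after pinned blocks are deleted.

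**Lemma A.2.** *The cost is at most $\mathbb E[\lambda H(R)+\sigma(R)]$. This also holds for the rule that never buys.*

*Proof.* Consider a token that starts at clock value $x$. If $H=0$, it finishes at once. Otherwise, consider the first multiple of $H$ after $x$. Since the periods are nested, that sweep loads, in layer order, every block for which the token waits. Purchases are immediate, so the token finishes by $x+H$.

Divide the rows evenly among the slots. Each slot finishes by a clock value that is a sum of $N/b+O(1)$ independent bounded copies of $H$. For fixed $b$, the expected maximum of these sums is $(N/b)\,\mathbb EH+O(\sqrt N)$.

Sweeps up to clock value $x$ cost at most $Fx$, and purchases cost $N\,\mathbb E\sigma$ in expectation. Dividing by $N$ proves the claim. ∎

**Lemma A.3.** *Fix a route $R$ and any $D\ge0$. Let $c$ be the total size of the blocks $e\in R$ with $\tau_e>D$. Under Algorithm 1, both $\sigma(R)$ and $\lambda H(R)$ are at most $\lambda D+c$.*

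*Proof.* Call these blocks *slow*. At every moment, $\sigma$ is at most $\lambda D$ plus the size of the slow blocks bought so far. Buying a slow block preserves this invariant, and buying any other block $e$ leaves $\sigma<\lambda\tau_e\le\lambda D$. This proves the bound on $\sigma(R)$.

Suppose the token waits for $e$. If $e$ is not slow, then $\lambda\tau_e\le\lambda D$. If $e$ is slow, it has not been bought, so the rule and the invariant give $\lambda\tau_e\le\sigma+w_e\le\lambda D+c$. ∎

For $\xi\in[0,1)$ and $y>0$, let $\langle y\rangle$ be the unique number of the form $2^{j+\xi}$, with $j\in\mathbb Z$, in $[y/\sqrt2,\sqrt2y)$. Put $\langle0\rangle=0$. This map is nondecreasing, and its positive values are nested periods. Let $\kappa=1/(2\ln^22)<1.041$.

**Lemma A.4** (power-of-two rounding). *For positive $T_e$ and a nonnegative function $Y(R)$, some $\xi$ satisfies*
$$
\Big(\sum_e\frac{w_e}{\langle T_e\rangle}\Big)\mathbb E\langle Y\rangle\le\kappa\Big(\sum_e\frac{w_e}{T_e}\Big)\mathbb EY .
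$$

*Proof.* We may assume $\mathbb EY>0$. For uniform $\xi$, the value $\log_2(\langle y\rangle/y)$ is uniform on $[-\frac12,\frac12)$. Both $\langle y\rangle/y$ and its reciprocal therefore have mean $\sqrt\kappa$.

Divide each factor on the left by its unrounded value. The sum of the two ratios has mean $2\sqrt\kappa$. For some $\xi$ the sum is at most this value, and the product is then at most $\kappa$. ∎

The product changes with $\xi$ only when a rounded value jumps. A good $\xi$ can thus be found by checking polynomially many intervals.

**Proof of Theorem 4.1.** Let $(T,\delta)$ be feasible for $V(b)$, with objective $V'\le1.004V(b)$. Apply Lemma A.4 with $Y=2\delta$. Set $\tau_e=\langle T_e\rangle$ and $D(R)=\langle2\delta(R)\rangle$. Then
$$\lambda\,\mathbb ED\le2\kappa V'.$$

If $\tau_e>D(R)$, monotonicity gives $T_e>2\delta(R)$, so $T_e-\delta(R)>T_e/2$. The constraint for $e$ then implies
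$$\Pr[e\in R,\ \tau_e>D(R)]\le2/T_e.$$
The quantity $c$ of Lemma A.3 therefore has mean at most $2V'$. Lemmas A.2 and A.3 bound the cost by
$$
2(2\kappa V'+2V')\le8.2\,V(b).
$$

Finally, multiplying a feasible pair for $V(b^*)$ by $b/b^*\le1$ gives a feasible pair for $V(b)$. Hence $V(b)\le(b^*/b)V(b^*)$, which gives the stated ratio. ∎

### A.4 The Large-Memory Limit

We first extend the staggering of the diagonal schedule to rows that move at random speeds.

**Lemma A.5.** *Fix a timetable, used without purchases. Suppose that a slot running continuously completes at least $(1-o(1))Z/h$ tokens in expectation by clock value $Z$, as $Z\to\infty$. Then*
$$\limsup_{M\to\infty}b^*\,\mathrm{OPT}\le Fh.$$

*Proof.* Fix $Z$ and $\varepsilon>0$. Use $b'=\lfloor(1-\varepsilon)b^*\rfloor$ slots without preallocation. Work in independent rounds, each beginning with empty memory and clock 0.

Each slot draws $\varphi$ uniformly from $\{0,\dots,n-1\}$ and first runs $\varphi$ dummy tokens. These use no memory, and the schedule draws their routes from $\mu$. The slot then runs real rows, admits none after clock $Z$, and returns to dummies after its last row. The round ends at clock $Z+n\max_e\tau_e$.

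Suppose a slot has completed $J$ tokens before a given sweep. During that sweep it holds at most
$$s+1+((J-\varphi)\bmod n)$$
units. The count $J$ depends only on the slot's sequence of routes, which is independent of $\varphi$. These memory bounds are therefore uniform on $\{s+1,\dots,s+n\}$ and independent across slots. Their sum has mean at most $(1-\varepsilon)M$.

The number of sweeps in a round does not depend on $M$. By Hoeffding's inequality and a union bound, memory stays below $M-n$ throughout the round, except with probability $\exp(-\Omega(M))$. If a start would cross this limit, end the round by finishing the admitted rows one at a time. The $n$ free units suffice for this, and it costs $O(M)$.

A round thus has expected cost at most $F(Z+n\max_e\tau_e)+o(1)$. It produces at least $b'(\mathbb EJ_Z-n)-o(1)$ real tokens in expectation, where $J_Z$ counts one slot's completions by clock $Z$. By the renewal-reward theorem, the cost per token is the ratio of expected round cost to expected round output. Let $M\to\infty$, then $Z\to\infty$, and then $\varepsilon\to0$. ∎

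**Proof of Theorem 4.2.** For positive $T$, let
$$G(T)=\mathbb E\max_{e\in R}T_e=\max_{x\in\mathcal X}\sum_ex_eT_e.$$
The function $\sum_e(w_e/T_e+x_eT_e)$ is continuous, convex in $T$, and linear in $x$. The set $\mathcal X$ is compact and convex. Under these conditions the minimax theorem (Sion, 1958) allows us to exchange infimum and maximum:
$$
\inf_T\Big(\sum_e\frac{w_e}{T_e}+G(T)\Big)=\max_{x\in\mathcal X}2\sum_e\sqrt{w_ex_e}=2\sqrt\Lambda .
$$
The infimum is attained because every $p_e$ is positive. Optimizing a common scale factor in $T$ gives
$$
\Lambda=\min_T\Big(\sum_e\frac{w_e}{T_e}\Big)G(T). \tag{5}
$$

If $(T,\delta)$ is feasible for $V(b^*)$, then
$$
\max_{e\in R}T_e\le\delta(R)+\sum_{e\in R}(T_e-\delta(R))_+ .
$$
Taking expectations gives $G(T)\le b^*+m$. By (5), $V(b^*)\ge\Lambda/(b^*+m)$, and Theorem 4.1 gives the lower bounds.

For the upper bounds, round a minimizer of (5) by Lemma A.4, with $Y=\max_{e\in R}T_e$. Without purchases, $H=\langle Y\rangle$, so $F\,\mathbb EH\le\kappa\Lambda$. Lemma A.2 bounds the cost by $\kappa\Lambda/b$. Each token takes at most $H$ units of clock, so the law of large numbers lets us apply Lemma A.5 with $h=\mathbb EH$. ∎

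### A.5 Lock-step Schedules

**Proof of Theorem 5.1, part 1.** Suppose $\pi=\Pr[R\cap S\neq\emptyset]<w(S)/W$. Give the blocks of $S$ period 2 and all other blocks period 1, and make no purchases. Then $F=W-w(S)/2$.

A slot completes one token in every even sweep. In every odd sweep it completes one with probability $1-\pi$. Lemma A.5 applies with $h=2/(2-\pi)$, and
$$
Fh=\frac{2W-w(S)}{2-\pi}<W. \qquad ∎
$$

**Proof of part 2.** A selection with distribution $x$ is a transport of the supplies $\mu(R)$ to the demands $x_e$, along pairs with $e\in R$. By the fractional Hall theorem, it exists exactly when $x(S)\le\Pr[R\cap S\ne\emptyset]$ for all $S$.

Balance therefore puts $x_e=w_e/W$ in $\mathcal X$, so $\Lambda\ge W$. Cauchy–Schwarz gives $\Lambda\le W$. Now apply Theorem 4.2. ∎

**Proof of part 3.** Each token selects one block of its route in each half, using fresh coins hidden from the schedule. By the Hall theorem, we can arrange that each block $e$ is selected with probability $x_e=2w_e/W$.

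The schedule cannot see the second half of a route before the token has finished the first, and the halves are independent. We may therefore draw each half, together with its selected block, when the token enters that half. Order simultaneous crossings of the cut arbitrarily.

For each load of $e$, take the total mass of the tokens that it serves and that selected $e$. These masses sum to $x_eN$ in expectation. Let $Q_e$ be the expected sum of their squares. Cauchy–Schwarz gives
$$
\frac{x_e}{r_e}\le\frac{Q_e}{x_eN}. \tag{6}
$$

Let $\Pi_i$ be the sum of $v_tv_{t'}$ over unordered pairs that are ever in half $i$ at the same time. The diagonal terms of $Q_e$ contribute at most $2x_eN$. An off-diagonal term requires two tokens that are in the same half together and both select $e$. When the later of the two enters that half, it selects the earlier one's block $e$ with conditional probability $x_e$. This cancels the factor $1/x_e$ in (6), so
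$$
\sum_e\frac{x_e}{r_e}\le2m+\frac2N\,\mathbb E[\Pi_1+\Pi_2]. \tag{7}
$$

The two halves share one memory budget. Charge each pair in $\Pi_1$ to the member that leaves the first half earlier. Charge each pair in $\Pi_2$ to the member that enters the second half later. All charges to token $t$ then occur when it crosses the cut. At that moment, each other token in progress lies in exactly one half and causes one charge. The total charge to $t$ is thus at most $v_tb^*$, and
$$\Pi_1+\Pi_2\le b^*N.$$

By (7) and Cauchy–Schwarz,
$$
2(b^*+m)\sum_ew_er_e\ \ge\ \Big(\sum_e\sqrt{w_ex_e}\Big)^2=2W. \qquad ∎
$$

**Proof of Corollary 5.2.** Let $S$ lie in one half. If $S$ contains a dense block, or more than $K-k$ experts of some layer, then every route meets it.

Otherwise, let $f_j\le1-k/K$ be the fraction of the experts of layer $j$ that lie in $S$. Let $f$ be the mean of the $f_j$ over that half. The share of $S$ in the size of the half is at most $f$.

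In layer $j$, a route uses at most $k$ experts of $S$, and at least $\eta kf_j$ in expectation. It therefore meets $S$ there with probability at least $\eta f_j$. By independence,
$$\Pr[R\cap S=\emptyset]\le\exp(-\eta lf/2).$$
The inequality $\exp(-\eta lf/2)\le1-f$ holds at $f=0$. It holds at $f=1-k/K$ by the assumption on $\eta$, and in between by convexity. Each half is therefore balanced. ∎

**Proof of Theorem 5.3.** Let every route have total size $a$. Let $(T,\delta)$ be optimal for $V(b)$, and set $d_e=\mathbb E[\delta(R)\mathbf 1_{e\in R}]\le b$. Then
$$
p_eT_e\le1+d_e,\qquad\sum_ew_ed_e\le ab,\qquad V(b)\ge\sum_e\frac{w_ep_e}{1+b}=\frac a{1+b}.
$$
Block $e$ contributes at most $w_e\min(p_e,1/b)$ to $L(b)$. The blocks with $d_e\le\sqrt b$ therefore contribute at most $(1+\sqrt b)V(b)$. The remaining blocks have total size at most $a\sqrt b$, so they contribute at most $a/\sqrt b\le(1+\sqrt b)V(b)$. Finally, $V(b)\le4V(b^*)\le8\,\mathrm{OPT}$. This proves the upper bound.

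For the converse, let $K=\lfloor\sqrt b\rfloor$, and give each layer unit experts $0,1,\dots,K$. A token uses the same index in every layer. The index is 0 with probability $1-1/K$, and takes each other value with probability $1/K^2$.

Give index 0 period 1 and all other indices period $K$, with no purchases. Then $F=2l$ and $\mathbb EH\le2$, so Lemma A.2 gives $\mathrm{OPT}\le4l/b$. For $g\le b^*<4b$,
$$
L(g)\ge L(4b)\ge\frac{lK(1-\exp(-4))}{4b}\ge0.06K\cdot\frac{4l}b. \qquad ∎
$$

**Equal popularity, different cost.** Take the last model with $K=l\ge2$, and let $M\to\infty$. By (5), it has $\Lambda\le4l$.

Now keep every $p_e$ but route the layers independently. A route contains a nonzero index with probability $1-(1-1/l)^l\ge0.63$. Whenever it does, select one such expert uniformly. By symmetry, each of the $l^2$ rare experts is selected with probability at least $0.63/l^2$, so $\Lambda\ge0.63\,l^2$. By Theorem 4.2, the two optimal costs differ by a factor $\Omega(l)$.
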